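\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\sA}{\mathbf{A}}
\newcommand{\sB}{\mathbf{B}}
\newcommand{\Lk}{\mathrm{L}^k}
\newcommand{\Ck}{\mathrm{C}^k}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Optimal Constant in Linear Lower Bounds\\ on Counting Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dawar and Wang derive their Lasserre lower bounds from a statement of logic: a finite-valued constraint satisfaction problem that is not solved by its basic linear program has counting width $\Omega(n)$. We show that the supremum of the constants possible in such a bound, over all constraint languages, is $1/2$. Here $n$ is the number of variables of the instance.

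For the upper bound, we prove that any two non-isomorphic $n$-element structures with relations of arity at most $r$ are distinguished by a first-order sentence with $n/2+O(r\log r)$ variables. Hence every class of structures over a fixed vocabulary has counting width at most $n/2+O(1)$. The best earlier coefficient for general structures of arity $r\geq 3$ was $1-1/(2r)$.

For the lower bound, we construct for each $\varepsilon>0$ a constraint language, with domain size and arity depending on $\varepsilon$, for which counting width $(1/2-\varepsilon)n$ is needed even to separate satisfiable instances from those in which at most an $\varepsilon$-fraction of the constraints can be satisfied. On the Boolean domain we obtain $(1/3-\varepsilon)n$.
\end{abstract}

\section{Introduction}

Many algorithms for combinatorial optimization treat the elements of their input symmetrically, and can therefore be simulated in first-order logic with counting. To prove that such an algorithm fails, it is enough to exhibit two instances with different optima that the logic cannot tell apart. The resource that matters is the number of logical variables. Dawar and Wang~\cite{DW} call the number needed for a problem on inputs of size $n$ its \emph{counting width}. They show that the number of levels of the Lasserre hierarchy needed for a finite-valued constraint satisfaction problem (VCSP) is at least a constant multiple of its counting width. Building on~\cite{CFI,ABD}, they also show that the counting width is $\Omega(n)$ unless the basic linear program already solves the problem. The resulting Lasserre bound was later extended to general-valued problems by Thapper and \v{Z}ivn\'y~\cite{TZ}, and Atserias and Dawar~\cite{AD} proved linear lower bounds on counting width for approximation problems.

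In this paper we ask how far the lower bound on counting width can be improved. Since $n$ variables describe any $n$-element structure, the question is about the leading constant. We show that the answer is $1/2$. No class of structures over a fixed vocabulary has counting width above $n/2+O(1)$. Constraint problems of large domain size and arity come arbitrarily close to this coefficient, and do so even if only a very weak approximation is required. Throughout, the size of a constraint instance is its number of variables.

The extremal question has been studied mainly for graphs. Pikhurko, Veith and Verbitsky~\cite{PVV} showed that non-isomorphic $n$-element structures of arity two are distinguished with quantifier rank $(n+3)/2$, and hence with that many variables. With counting, the bound for graphs was lowered to $n/4+o(n)$ by Kiefer and Neuen~\cite{KN} and to $0.15n+o(n)$ by Schneider and Schweitzer~\cite{SS}, who also give a lower bound of about $0.0105n$. For arbitrary structures of arity $r$, the best published bound that we know of, with or without counting, is the quantifier rank bound $(1-\frac{1}{2r})n+O(r^2)$ of Pikhurko and Verbitsky~\cite{PV}. Its coefficient tends to $1$ with the arity. For the closely related measure of resolution width, the true coefficient does tend to $1$~\cite{BeI,BT}. Our results show that the number of variables behaves differently. They also show that the bounds for graphs with counting do not extend to all arities.

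The upper bound is proved in two steps. In the first, we adapt a classical argument of Bochert~\cite{Bochert} from permutation groups to partial maps that preserve formulas. It shows that naming about half of the elements of a structure determines the others, except on sets on which a full alternating group acts by automorphisms. Once one element of such a set is named, a single bit of it remains relevant, namely a sign. In the second step, we show that the parity equations relating these signs can be checked while holding only about half of them at a time. For this we estimate the spectral gap of an Ising model built from the equations. The lower bound is a construction in the style of Cai, F\"urer and Immerman~\cite{CFI} in which each bit is stored as such a sign.

Section~\ref{sec:background} fixes the definitions and Section~\ref{sec:result} states the results. The lower bound is proved in Section~\ref{sec:lower}, and the upper bound in Sections~\ref{sec:parity} and~\ref{sec:upper}.

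\section{Background}\label{sec:background}

\textbf{Notation.} We write $[n]$ for $\{1,\dots,n\}$ and $\FF_p$ for the field with $p$ elements. The \emph{support} of a vector $y$ is the set of its non-zero coordinates, and $|y|$ is the size of the support. Maps, including partial maps, are composed from right to left.

We use the bounded differences inequality~\cite{McD}. If a function of $u$ independent random variables changes by at most $c$ when one of them is changed, then it exceeds its mean by more than $z>0$ with probability at most $\exp(-2z^2/(uc^2))$.

\subsection{Logic}

Structures are finite, and vocabularies are finite and relational. (Constants can be replaced by unary relations.) A structure has \emph{arity at most $r$} if all its relations do. We write $\Lk$ for first-order logic with $k$ variables, and $\Ck$ for its extension by the quantifiers ``there are at least $i$ elements''.

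\begin{definition}[\cite{DW}]
Let $\mathcal C$ be an isomorphism-closed class of structures over a fixed vocabulary. Its \emph{counting width} $\nu_{\mathcal C}(n)$ is the least $k$ such that some sentence of $\Ck$ defines $\mathcal C$ among the structures with at most $n$ elements.
\end{definition}

For lower bounds we use the \emph{bijective $k$-pebble game} on two structures of equal size. In each round Spoiler picks up one of $k$ pairs of pebbles, Duplicator chooses a bijection $f$ between the universes, and Spoiler places the pair on $a$ and $f(a)$ for an element $a$ of his choice. Duplicator wins if the pebbled pairs always form a partial isomorphism. By a theorem of Hella~\cite{Hella}, she has a winning strategy exactly when the structures satisfy the same sentences of $\Ck$.

For upper bounds we work with partial maps. A partial map from one structure to another is \emph{$k$-elementary} if its domain has at most $k$ elements and it preserves the truth value of every formula of $\Lk$ under every assignment of the free variables in its domain. The following facts are standard.

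\begin{proposition}\label{prop:elem}
Every $k$-elementary map is a partial isomorphism. Restrictions, inverses and compositions of $k$-elementary maps are $k$-elementary, as are restrictions of automorphisms to at most $k$ elements. A $k$-elementary map defined on fewer than $k$ elements has a $k$-elementary extension with any one prescribed element in its domain, and likewise in its range.
\end{proposition}
\begin{proof}
Only the last statement needs an argument. Suppose that $\bar a\mapsto\bar b$ has no extension to $a$. For each element $b$ of the second structure choose $\phi_b(\bar x,y)\in\Lk$ that is true of $(\bar a,a)$ and false of $(\bar b,b)$. Then $\exists y\bigwedge_b\phi_b$ is true of $\bar a$ and false of $\bar b$, a contradiction. For the range, take inverses.
\end{proof}

\subsection{Constraint Satisfaction Problems}

A \emph{constraint language} $\Gamma$ is a finite set of relations on a finite domain $D$. An instance has a set $V$ of variables and a set of constraints, each consisting of a relation $R\in\Gamma$ and a tuple of variables, its \emph{scope}. An assignment $h:V\to D$ satisfies the constraint if it maps the scope into $R$. As in~\cite{DW}, the instance is identified with the structure on $V$ in which each $R\in\Gamma$ is interpreted by its set of scopes. The class of satisfiable instances is $\CSP(D,\Gamma)$. The \emph{value} of an instance with at least one constraint is the largest fraction of its constraints that one assignment satisfies.

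A \emph{finite-valued} language $\Gamma$ is a finite set of non-negative integer-valued functions on powers of $D$. A constraint now applies a function to a scope and carries a weight, and the optimum of an instance is the maximum of the resulting weighted sum. We again regard an instance as a structure on $V$. For each $f\in\Gamma$ and each $w>0$ that occurs, it has a relation listing the scopes on which $f$ has total weight $w$. Two instances are compared over the union of their vocabularies. We let $\nu_\Gamma(n)$ be the least $k$ such that any two instances with at most $n$ variables that agree on $\Ck$ have the same optimum.

Dawar and Wang encode weighted instances with further elements for the constraints and for the bits of the weights. Our upper bound for classes of structures applies to that encoding as well, with $n$ the size of the universe. The matching lower bound is for the encoding on $V$.

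\section{Main result}\label{sec:result}

Our upper bound holds for all structures and does not need counting quantifiers.

\begin{theorem}\label{thm:upper}
Let $r\geq1$, and let $\sA$ and $\sB$ be non-isomorphic $n$-element structures of arity at most $r$ over the same vocabulary. For every integer
\[k\;\geq\;\frac n2+4r\ln(15r),\]
some sentence of $\Lk$ is true in $\sA$ and false in $\sB$.
\end{theorem}

Without counting, this is easily seen to be close to optimal. Unary relations of sizes $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$ need $\lceil n/2\rceil$ variables to be distinguished. For $n=r$, the empty $r$-ary relation and the relation of all injective $r$-tuples need $r$ variables. So the additive term, as a function of $r$, is optimal up to a factor $O(\log r)$. The next theorem shows that the coefficient $1/2$ remains optimal with counting, and for a task much easier than isomorphism.

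\begin{theorem}\label{thm:lower}
Let $D$ be a domain of size $d\geq2$, let $\varepsilon>0$, and put
\[\gamma_d=\max\Big\{\frac13,\ \frac12-\frac1{2d}\Big\}.\]
There is a relation $R$ on $D$ such that for all sufficiently large $n$ there are two $n$-variable instances over $\{R\}$, one satisfiable and the other of value at most $\varepsilon$, that agree on $\Ck$ for every $k\leq(\gamma_d-\varepsilon)n$.
\end{theorem}

\begin{corollary}\label{cor:main}
For every class $\mathcal C$ of structures and every finite-valued language $\Gamma$ of arity at most $r$, both $\nu_{\mathcal C}(n)$ and $\nu_\Gamma(n)$ are at most $\lceil n/2+4r\ln(15r)\rceil$. Moreover,
\[\sup_{(D,\Gamma)}\ \limsup_{n\to\infty}\frac{\nu_{\CSP(D,\Gamma)}(n)}{n}
\;=\;\sup_{(D,\Gamma)}\ \limsup_{n\to\infty}\frac{\nu_{\Gamma}(n)}{n}\;=\;\frac12,\]
where the first supremum is over all constraint languages and the second over all finite-valued languages.
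\end{corollary}
\begin{proof}
Let $k$ be the stated bound. Two non-isomorphic structures with at most $n$ elements are distinguished in $\Ck$, by counting if their sizes differ and by Theorem~\ref{thm:upper} otherwise. This bounds $\nu_\Gamma$. It also bounds $\nu_{\mathcal C}$, since there are finitely many isomorphism types of size at most $n$, and a Boolean combination of distinguishing sentences defines any set of them. For the lower bounds, let $d\to\infty$ and $\varepsilon\to0$ in Theorem~\ref{thm:lower}. In the finite-valued case use the indicator function of $R$ and unit weights.
\end{proof}

The proof of Theorem~\ref{thm:upper} rests on a lemma about linear equations over $\FF_2$. Suppose that each unknown has a positive integer weight. The \emph{weight} of an equation is the total weight of the unknowns occurring in it. A set $\mathcal H$ of equations is \emph{$K$-closed} if it contains $e+e'$ whenever $e,e'\in\mathcal H$ and the unknowns occurring in $e$ or $e'$ have total weight at most $K$.

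\begin{lemma}\label{lem:parity}
Let the unknowns have total weight $W$, let $r\geq1$, and let $K\geq W/2+3r\ln(15r)+r$. If $\mathcal H$ is $K$-closed and does not contain the equation $0=1$, then the equations of weight at most $r$ in $\mathcal H$ have a common solution.
\end{lemma}

With unit weights, this says that an unsolvable system with $r$ unknowns per equation has a refutation of width $W/2+O(r\log r)$. To our knowledge, the observation that $W/2+o(W)$ is the limit for parity systems is due to Ben-Sasson and Impagliazzo~\cite{BSI}; see also~\cite{BeI}. We need an error term that does not depend on $W$. The lemma is proved in Section~\ref{sec:parity} and applied in Section~\ref{sec:upper}.

\section{Constraint problems of large counting width}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. As in~\cite{CFI,ABD,AD}, the two instances encode a system of linear equations and its homogeneous version. To reach the optimal constant, both the system and the encoding of a single unknown have to be chosen with almost no loss.

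\subsection{The Equations}

We use random equations with a large constant number of unknowns. Such systems are also the starting point of the width lower bounds in~\cite{BeI}.

\begin{lemma}\label{lem:system}
Let $p\in\{2,3\}$ and $0<\delta<1/2$. There is an $s$ such that for all large $N$ there is a system $Mx=c$ over $\FF_p$ in $N$ unknowns with the following properties. The rows of $M$ are distinct $0$--$1$ vectors with exactly $s$ ones, and no $x$ satisfies more than $3/4$ of the equations. Furthermore, to each $Q\subseteq[N]$ with $|Q|<(1-1/p-\delta)N$ one can assign a non-empty set $X_Q\subseteq\FF_p^N$ so that:
\begin{enumerate}
\item each $x\in X_Q$ satisfies all equations whose unknowns lie in $Q$;
\item if $Q\subseteq Q'$ are two such sets, then $X_{Q'}\subseteq X_Q$, and each $x\in X_Q$ agrees on $Q$ with some $x'\in X_{Q'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\lambda=\ln(2/\delta)$, let $s\geq3$ be a large constant, and let $\ell=\lceil\lambda N/s\rceil$. For large $N$ we have $2s\ell\leq3\lambda N$. Draw $30N$ rows independently, each the sum of $s$ independent uniformly random unit vectors. We first show that with probability tending to $1$,
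\begin{equation}\label{eq:gap}
\ell<|y|\leq2\ell\quad\text{implies}\quad|y^TM|\geq(1-1/p-\delta)N.
\end{equation}

Fix such a $y$. The vector $y^TM$ is a sum of $u=s|y|$ independent terms, each a fixed non-zero multiple of a random unit vector, and $\lambda N\leq u\leq3\lambda N$. A $p$-th root of unity $\zeta\neq1$ has real part at most $-1/2$. So for $N\geq3$,
\[\Big|1-\frac1N+\frac\zeta N\Big|^2\leq1-\frac3N\Big(1-\frac1N\Big)\leq e^{-2/N}.\]
By Fourier inversion on $\FF_p$, a given coordinate of $y^TM$ is therefore zero with probability at most $1/p+e^{-u/N}\leq1/p+\delta/2$. Changing one term changes the number of zeros by at most $2$. Hence~\eqref{eq:gap} fails for $y$ with probability at most $\exp(-\delta^2N/(24\lambda))$, a bound that does not depend on $s$. The number of $y\in\FF_p^{30N}$ with $|y|\leq3\lambda N/s$ is at most $e^{\eta_sN}$, where $\eta_s\to0$ as $s\to\infty$. For large $s$, a union bound gives~\eqref{eq:gap}.

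Delete the rows in which some unit vector was drawn twice, and then any repeated rows. The expected number of deletions is $O(1)$, and deleting rows preserves~\eqref{eq:gap}. We thus obtain a matrix $M$ of the required form with $m\geq25N$ rows that satisfies~\eqref{eq:gap}.

For $|Q|<(1-1/p-\delta)N$ let
\[Y_Q=\{y\in\FF_p^m:\ |y|\leq\ell\text{ and the support of }y^TM\text{ is contained in }Q\}.\]
By~\eqref{eq:gap}, $Y_Q$ is closed under addition, so it is a subspace. Let $J$ be the union of the supports of the vectors in $Y_\emptyset$. A random vector of $Y_\emptyset$ is non-zero at each $j\in J$ with probability at least $1/2$. Hence $|J|\leq2\ell$, which is at most $m/12$ for large $s$.

For uniformly random $c$, a given $x$ satisfies more than $2m/3$ equations with probability at most $e^{-m/18}<3^{-N}$. Fix $c$ for which no $x$ does so, and then reset $c_j$ to $0$ for $j\in J$. Now no $x$ satisfies more than $3m/4$ equations. Define
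\[X_Q=\{x\in\FF_p^N:\ y^TMx=y^Tc\text{ for all }y\in Y_Q\}.\]
The choice of $c$ gives $X_\emptyset=\FF_p^N$. Property 1 follows by taking $y$ to be a unit vector, and $X_{Q'}\subseteq X_Q$ holds because $Y_Q\subseteq Y_{Q'}$.

Finally let $x\in X_Q$, and substitute its values on $Q$ into the equations defining $X_{Q'}$. These equations form a vector space, so they remain solvable unless one of them becomes a false equation without unknowns. Such an equation would come from some $y\in Y_Q$, which is impossible because $x\in X_Q$. This proves property 2. Taking $Q=\emptyset$ shows that every $X_{Q'}$ is non-empty.
\end{proof}

\subsection{The Instances}

Each unknown will be represented by $b$ variables, of which Spoiler has to pebble $w$ to learn its value.

\begin{definition}
Let $1\leq w\leq b$. A \emph{$(p,b,w)$-gadget} over $D$ consists of a permutation group $G$ on $[b]$, a homomorphism $\chi$ from $G$ to the additive group of $\FF_p$, and a map $\kappa:[b]\to D$, such that:
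\begin{enumerate}
\item if $g\in G$ and $\kappa\circ g=\kappa$, then $\chi(g)=0$;
\item $\chi$ maps the pointwise stabilizer of any set of fewer than $w$ points onto $\FF_p$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:sign}
The symmetric group on $[d]$, with $\chi$ the parity of a permutation and $\kappa$ a bijection onto $D$, is a $(2,d,d-1)$-gadget. Indeed, any $d-2$ points are fixed by a transposition.
\end{example}

\begin{example}\label{ex:a4}
Let $G$ be the alternating group on $[4]$, and let $\chi:G\to\FF_3$ have the Klein four-group as its kernel. Let $\kappa$ take one value on $\{1,2\}$ and another on $\{3,4\}$. The only non-identity element of $G$ preserving $\kappa$ is $(1\,2)(3\,4)$, and every point is fixed by a $3$-cycle. So this is a $(3,4,2)$-gadget over any domain with at least two elements.
\end{example}

The quantity $(1-1/p)w/b$ equals $1/2-1/(2d)$ in Example~\ref{ex:sign} and $1/3$ in Example~\ref{ex:a4}.

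\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\varepsilon<1/3$. Take a gadget with $(1-1/p)w/b=\gamma_d$, and apply Lemma~\ref{lem:system} with $\delta=\varepsilon/2$ and $N=\lfloor n/b\rfloor$. We build instances on the variable set $[N]\times[b]$ and call $\{i\}\times[b]$ the $i$-th \emph{cell}. The remaining $n-bN$ variables occur in no constraint, and Duplicator always maps them identically.

\emph{Construction.} Let $O=\{\kappa\circ g:g\in G\}\subseteq D^b$ and put $\val(\kappa\circ g)=\chi(g)$. This is well defined by the first gadget property, and $\val(u\circ g)=\val(u)+\chi(g)$ for $u\in O$. Define the $bs$-ary relation
\[R_0=\{(u_1,\dots,u_s)\in O^s:\ \val(u_1)+\dots+\val(u_s)=0\}.\]
Suppose that row $j$ of $M$ has its ones in columns $i_1<\dots<i_s$. For $a\in G^s$, let $S(j,a)$ be the concatenation of the tuples $((i_l,a_l(1)),\dots,(i_l,a_l(b)))$ for $l=1,\dots,s$. This tuple determines $j$ and $a$. For a right-hand side $z$, let $I_z$ be the instance over $\{R_0\}$ whose scopes are the tuples $S(j,a)$ with $\sum_l\chi(a_l)=z_j$. Each row contributes $|G|^s/p$ constraints.

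Assigning $\kappa$ to every cell satisfies $I_0$. Now take any assignment, with restriction $h_i\in D^b$ to cell $i$. Put $x_i=-\val(h_i)$ if $h_i\in O$, and $x_i=0$ otherwise. If the assignment satisfies a constraint of $I_c$ from row $j$, then $(Mx)_j=c_j$. So $I_c$ has value at most $3/4$.

\emph{The game.} Let $k\leq(\gamma_d-\varepsilon)n$. For large $n$ we have $k/w+1<(1-1/p-\delta)N$, so all sets $X_Q$ used below are defined. For $g\in G^N$, write $f_g(i,t)=(i,g_i(t))$ and $\chi(g)=(\chi(g_i))_{i\in[N]}$. In a position of the game on $I_0$ and $I_c$, let $Q$ be the set of indices of the cells of $I_0$ with at least $w$ pebbled elements. Duplicator maintains the following invariant: there is a $g\in G^N$ such that the pebbled map is a restriction of $f_g$ and $\chi(g)\in X_Q$. This holds initially, and it is preserved when a pebble is lifted.

The invariant implies that the pebbled map is a partial isomorphism. Suppose that a tuple of pebbled elements is a scope of $I_0$, or that its image is a scope of $I_c$. Then the tuple has the form $S(j,a)$, and its image is $S(j,a')$ with $a'_l=g_{i_l}\circ a_l$. The cells of row $j$ are fully pebbled, so $\chi(g)$ satisfies equation $j$. Hence $\sum_l\chi(a'_l)=c_j+\sum_l\chi(a_l)$, and the tuple is a scope of $I_0$ if, and only if, its image is a scope of $I_c$.

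To choose her bijection, Duplicator considers each $i\in[N]$ separately. She takes $x^i\in X_{Q\cup\{i\}}$ that agrees with $\chi(g)$ on $Q$. The cells outside $Q$ have fewer than $w$ pebbled elements. So, by the second gadget property, there is a $g^i\in G^N$ with $\chi(g^i)=x^i$ such that $f_{g^i}$ and $f_g$ agree on all pebbled elements. She plays the bijection that, for every $i$, acts on cell $i$ as $f_{g^i}$ does. If Spoiler picks an element of cell $i$, then $g^i$ witnesses the invariant in the new position. Thus $I_0$ and $I_c$ agree on $\Ck$.

\emph{Amplification.} Choose $L$ with $(3/4)^L\leq\varepsilon$. Let $R$ be the $L$-th Cartesian power of $R_0$, and in both instances replace the set of scopes by its $L$-th Cartesian power. This raises the value to the power $L$. Partial isomorphisms remain partial isomorphisms, so Duplicator's strategy still wins.
\end{proof}

\section{Narrow refutations of parity equations}\label{sec:parity}

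We now prove Lemma~\ref{lem:parity}. Suppose for a contradiction that $e_1,\dots,e_m\in\mathcal H$ form a minimal unsolvable set of equations of weight at most $r$. By minimality their sum is $0=1$, and the left-hand sides of any $m-1$ of them are linearly independent. In particular $m\leq W+1$. Our goal is to reach the sum by adding one equation at a time, with repetitions allowed, while keeping the weight small.

For $\sigma\in\{1,-1\}^m$, let $e_\sigma$ be the sum of those $e_j$ with $\sigma_j=-1$. For $S\subseteq[m]$ write $\sigma^S=\prod_{j\in S}\sigma_j$. Let $w_i$ be the weight of the $i$-th unknown and $J_i$ the set of indices of the equations containing it. Then $e_\sigma$ has weight $(W-F(\sigma))/2$, where
\[F(\sigma)=\sum_iw_i\,\sigma^{J_i}.\]
Every $|J_i|$ is even, so $F(-\sigma)=F(\sigma)$. Put $\tau=6r\ln(15r)$. Call $\sigma$ \emph{good} if $F(\sigma)\geq-\tau$, and \emph{bad} otherwise. For good $\sigma$, the weight of $e_\sigma$ is at most $K-r$. So if $\sigma$ is good and $e_\sigma\in\mathcal H$, then $e_{\sigma'}\in\mathcal H$ for every neighbour $\sigma'$ of $\sigma$ in the hypercube.

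The all-ones vector $\one$ gives the equation $0=0$, which equals $e_1+e_1$ and so belongs to $\mathcal H$. The vector $-\one$ gives $0=1$. It is therefore enough to join $\one$ to $-\one$ by a path of good points.

For $0\leq t\leq m$, let $\Omega_t$ be the subcube on which $\sigma_j=1$ for all $j>t$. Put $\theta=1/(3r)$, and let $\mu_t$ be the probability measure on $\Omega_t$ proportional to $e^{\theta F}$. We first prove a Poincar\'e inequality for $\mu_t$. The idea of controlling an Ising model through the sum of the absolute values of Fourier coefficients goes back to Holley and Stroock~\cite{HS}. It suits our setting because it needs no bound on the sizes of the sets $J_i$.

\begin{proposition}\label{prop:poincare}
For every $f:\Omega_t\to\mathbb R$,
\[\mathrm{Var}_{\mu_t}(f)\leq2\sum_{\{\sigma,\sigma'\}}\min\{\mu_t(\sigma),\mu_t(\sigma')\}\,(f(\sigma)-f(\sigma'))^2,\]
where the sum is over the edges of $\Omega_t$.
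\end{proposition}
\begin{proof}
Write functions on $\Omega_t$ as $f=\sum_{S\subseteq[t]}f_S\,\sigma^S$, and put $\|f\|=\sum_S|f_S|$. This norm is submultiplicative. For $j\leq t$ write $F=\sigma_jF_j+F'_j$ on $\Omega_t$, where $F_j$ and $F'_j$ do not depend on $\sigma_j$. Since $e_j$ has weight at most $r$, we have $\|F_j\|\leq r$. Under $\mu_t$, the conditional expectation of $\sigma_j$ given the other coordinates is $u_j=\tanh(\theta F_j)$. The Taylor coefficients of $\tanh$ and $\tan$ have the same absolute values, so
\[\|u_j\|\leq\tan(1/3)<1/2.\]

Let $E_j$ be conditional expectation given all coordinates but the $j$-th, and let $\Delta=\sum_{j\leq t}(\mathrm{id}-E_j)$. This operator is self-adjoint on $L^2(\mu_t)$, vanishes on constants, and satisfies
\[\Delta\sigma^S=|S|\,\sigma^S-\sum_{j\in S}\sigma^{S\setminus\{j\}}u_j.\]
Suppose that $\Delta f=\lambda f$ with $f$ not constant. Then
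\[\sum_S(|S|-\lambda)f_S\,\sigma^S=\sum_Sf_S\sum_{j\in S}\sigma^{S\setminus\{j\}}u_j.\]
Taking norms gives $\sum_{S\neq\emptyset}(|S|-\lambda)|f_S|\leq\frac12\sum_{S\neq\emptyset}|S|\,|f_S|$, and hence $\lambda\geq1/2$. By the spectral theorem, $\mathrm{Var}_{\mu_t}(f)\leq2\langle f,\Delta f\rangle$ for every $f$. The claim follows from
\[\langle f,\Delta f\rangle=\sum_{\{\sigma,\sigma'\}}\frac{\mu_t(\sigma)\mu_t(\sigma')}{\mu_t(\sigma)+\mu_t(\sigma')}\,(f(\sigma)-f(\sigma'))^2.\qedhere\]
\end{proof}

\begin{proposition}\label{prop:giant}
The subgraph of $\Omega_t$ induced on the good points has a connected component $C_t$ with $\mu_t(C_t)>4/5$.
\end{proposition}
\begin{proof}
We have $e^{\theta F}=\prod_i(\cosh\theta+\sigma^{J_i}\sinh\theta)^{w_i}$, and every monomial has uniform average $0$ or $1$ on $\Omega_t$. So the uniform average of $e^{\theta F}$ on $\Omega_t$ is at least
\[(\cosh\theta)^W\geq1+\frac{W\theta^2}2\geq\frac{m}{18r^2}.\]
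At a bad point, $e^{\theta F}\leq e^{-\theta\tau}=1/(225r^2)$. Thus the $\mu_t$-measure $\xi$ of the bad points satisfies $m\xi\leq18/225=0.08$.

Apply Proposition~\ref{prop:poincare} to the indicator function of each component $C$, and add the inequalities. An edge that leaves a component ends in a bad point, and each point lies on at most $m$ edges. Therefore
\[(1-\xi)\big(1-\max_C\mu_t(C)\big)\leq\sum_C\mu_t(C)(1-\mu_t(C))\leq2m\xi\leq0.16.\]
Since $1-\xi\geq0.92$, the largest component has measure greater than $4/5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Let $t<m$. The measure $\mu_t$ is obtained from $\mu_{t+1}$ by conditioning on $\sigma_{t+1}=1$, an event of probability at least $(1-\tanh(1/3))/2>1/3$. Hence $\mu_{t+1}(C_t)>4/15>1/5$, and $C_t$ meets $C_{t+1}$. As $C_t$ is a connected set of good points, it is contained in $C_{t+1}$. Since $C_0=\{\one\}$, we get $\one\in C_m$.

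The map $\sigma\mapsto-\sigma$ preserves $\mu_m$ and the set of good points. So $-C_m$ is also a component of measure greater than $4/5$, and it must equal $C_m$. Thus $\one$ and $-\one$ are joined by a path of good points. It follows that $\mathcal H$ contains $0=1$, a contradiction.
\end{proof}

\section{Distinguishing structures}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Let $\sA$ and $\sB$ be $n$-element structures of arity at most $r$ that agree on $\Lk$, where $k\geq n/2+4r\ln(15r)$. We construct an isomorphism between them. From now on, \emph{elementary} means $k$-elementary, and Proposition~\ref{prop:elem} is used without further reference. We have
\begin{equation}\label{eq:slack}
k-\frac{n+1}2\;\geq\;3r\ln(15r)+r\;\geq\;9r,
\end{equation}
so an elementary map on at most $(n+1)/2$ elements can be extended by $9r$ further elements.

\subsection{Blocks}

Let $\Alt(\sA)$ be the group generated by those $3$-cycles that are automorphisms of $\sA$. Its orbits of size greater than one are the \emph{blocks} of $\sA$. They have at least three elements. An element that lies in no block is \emph{loose}. A transitive group generated by $3$-cycles is the alternating group (see~\cite[Section~3.3]{DM}). Hence $\Alt(\sA)$ consists of all permutations that fix the loose elements and act as an even permutation on each block. We use the same terms for $\sB$.

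\begin{proposition}\label{prop:blocks}
Let $q$ be an elementary map from $\sA$ to $\sA$ or to $\sB$. An element of its domain is loose if, and only if, its image is. Two elements of its domain lie in a common block if, and only if, their images do.
\end{proposition}
\begin{proof}
A set of one or two elements lies in a block exactly when it lies in the support of a $3$-cycle $\pi$ that is an automorphism. Given such a set in the domain, restrict $q$ to it and then extend $q$ to the support of $\pi$. Let $\pi'$ be the corresponding $3$-cycle on the three images. For any set $U$ of at most $r$ elements of the target, we can extend $q$ further so that its range contains $U$. Then $q\pi q^{-1}$ is elementary and agrees with $\pi'$ on $U$. So $\pi'$ is an automorphism. The converse implications follow by applying the same argument to the inverse map.
\end{proof}

Let $U$ be a set of at most $r$ elements of $\sA$. We say that $U$ \emph{covers} a block $\beta$ if $|\beta\setminus U|\leq1$. We write $\widehat U$ for the union of $U$ and the blocks it covers, so that $|\widehat U|\leq2r$. If $\beta$ is not covered, then every injection from $U\cap\beta$ into $\beta$ extends to an even permutation of $\beta$.

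\subsection{Determining the Loose Elements}

Let $\Lambda$ be the set of loose elements of $\sA$, and let $T$ contain one element from each block. Call $Y\subseteq\Lambda$ \emph{small} if $|Y|\leq\lceil|\Lambda|/2\rceil$. In that case $|T\cup Y|\leq(n+1)/2$. A small set $Y$ \emph{determines} $a\in\Lambda$ if every elementary map from $\sA$ to $\sA$ that fixes $T\cup Y$ pointwise and is defined on $a$ also fixes $a$.

Bochert's argument~\cite{Bochert} (see also~\cite[Section~3.3]{DM}) uses the fact that two permutations whose supports share exactly one point have a $3$-cycle as their commutator. Elementary maps need not extend to automorphisms. However, a commutator can be tested on $r$ elements at a time, and for this partial maps suffice.

\begin{lemma}\label{lem:commutator}
If $\Lambda$ is the disjoint union of $\{a\}$ and two small sets $Y$ and $Z$, then $Y$ or $Z$ determines $a$.
\end{lemma}
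\begin{proof}
Suppose not. Then there is an elementary map $g$ with domain $T\cup Y\cup\{a\}$ that fixes $T\cup Y$ pointwise and sends $a$ to some $b\neq a$. Likewise there is an elementary map $h$ with domain $T\cup Z\cup\{a\}$ that fixes $T\cup Z$ pointwise and sends $a$ to some $c\neq a$. By Proposition~\ref{prop:blocks} and injectivity, $b\in Z$ and $c\in Y$. We show that the $3$-cycle $(a\,b\,c)$ is an automorphism, which contradicts $a\in\Lambda$.

Let $U$ be a set of at most $r$ elements. Extend $h$ so that $h^{-1}$ is defined on $\widehat U$, then extend $g$ so that $g^{-1}$ is defined on the image, and continue in this way until
\[\pi=g\,h\,g^{-1}h^{-1}\]
is defined on $\widehat U$. Each of $g$ and $h$ gains at most $4r$ elements, which~\eqref{eq:slack} permits. So $\pi$ is elementary.

Wherever they are defined, $h^{-1}$ maps $Y\cup\{a\}$ into itself and $g^{-1}$ maps $Z\cup\{a\}$ into itself. We follow a loose element $u\in U$ through the four factors of $\pi$.
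\begin{itemize}
\item If $u\in(Y\cup\{a\})\setminus\{c\}$, then $h^{-1}(u)$ lies in $Y$ and is fixed by $g^{-1}$. So $\pi(u)=g(u)$, which is $b$ for $u=a$ and is $u$ otherwise.
\item If $u=c$, then $h^{-1}(u)=a$. The element $g^{-1}(a)$ lies in $Z$ and is fixed by $h$. So $\pi(c)=a$.
\item If $u=b$, then the successive images are $b,a,c,c$.
\item If $u\in Z\setminus\{b\}$, then $u$ and $g^{-1}(u)$ both lie in $Z$ and are fixed by $h$. So $\pi(u)=u$.
\end{itemize}
Thus $\pi$ agrees with $(a\,b\,c)$ on $U\cap\Lambda$.

Since $g$ and $h$ fix $T$, all four factors map each block into itself. On a covered block they are permutations, so their commutator is even there. On any other block $\beta$, the restriction of $\pi$ to $U\cap\beta$ extends to an even permutation. Hence there is an $\alpha\in\Alt(\sA)$ such that $\pi$ agrees with $\alpha\circ(a\,b\,c)$ on $U$. It follows that the restriction of $(a\,b\,c)$ to $U$ is a partial isomorphism. As $U$ was arbitrary, $(a\,b\,c)$ is an automorphism.
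\end{proof}

\begin{lemma}\label{lem:base}
Some small set $X$ determines every loose element.
\end{lemma}
\begin{proof}
Choose a small set $Z$ that determines as many elements as possible and, subject to this, has the least size. If it determines all of $\Lambda$, we are done. Otherwise $|Z|=\lceil|\Lambda|/2\rceil$, since a smaller set could be enlarged by an element it does not determine.

Let $a\in Z$. If $Z\setminus\{a\}$ determined $a$, it would determine every $u$ that $Z$ determines. Indeed, an elementary map on $T\cup(Z\setminus\{a\})\cup\{u\}$ that fixes $T\cup(Z\setminus\{a\})$ pointwise can be extended to $a$. It must then fix $a$, and hence $u$. This would contradict the choice of $Z$. So, by Lemma~\ref{lem:commutator}, the small set $X=\Lambda\setminus Z$ determines every $a\in Z$. It also determines its own elements.
\end{proof}

Put $P=T\cup X$. The empty map from $\sA$ to $\sB$ is elementary, so there is an elementary map $q_0$ from $\sA$ to $\sB$ with domain $P$. Fix it. By an \emph{extension} we now mean an elementary map from $\sA$ to $\sB$ that contains $q_0$. For a block $\beta$ of $\sA$, let $t_\beta$ be its element in $T$, and let $\beta'$ be the block of $\sB$ containing $q_0(t_\beta)$. By Proposition~\ref{prop:blocks}, every extension maps elements of $\beta$ into $\beta'$.

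\begin{proposition}\label{prop:match}
There is a bijection $\rho$ from $\Lambda$ to the loose elements of $\sB$ that agrees with every extension wherever both are defined. The map $\beta\mapsto\beta'$ is a bijection between the blocks of $\sA$ and those of $\sB$, and $|\beta|=|\beta'|$.
\end{proposition}
\begin{proof}
Let $q$ and $q'$ be extensions with domain $P\cup\{a\}$, where $a\in\Lambda$. Extend $q$ so that its range contains $q'(a)$. Then $q^{-1}q'$ fixes $P$ pointwise and is defined on $a$, so it fixes $a$. Thus $q(a)=q'(a)$, and we let $\rho(a)$ be this common value. Any two elements of $\sA$ lie in the domain of some extension, and any element of $\sB$ lies in the range of one. By Proposition~\ref{prop:blocks}, both $\rho$ and $\beta\mapsto\beta'$ are therefore bijections.

Suppose that $|\beta|\neq|\beta'|$ and that the smaller size $j$ is at most $n/2$. The map $t_\beta\mapsto q_0(t_\beta)$ can be extended to an elementary map involving $j+1\leq k$ elements of the larger block, which contradicts Proposition~\ref{prop:blocks}. So the sizes agree whenever $|\beta|\leq n/2$. At most one block remains, and its size agrees too because both structures have $n$ elements.
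\end{proof}

\subsection{Choosing the Signs}

It remains to choose a bijection from each $\beta$ to $\beta'$. Fix reference bijections $\varphi_\beta:\beta\to\beta'$. The \emph{sign} of a bijection $\psi:\beta\to\beta'$ is the parity of $\varphi_\beta^{-1}\psi$, regarded as an element of $\FF_2$. Fix also a set $S_\beta\subseteq\beta\setminus\{t_\beta\}$ of size $|\beta|-2$. An extension defined on $S_\beta$ is defined on all but at most one element of $\beta$. It therefore determines a bijection from $\beta$ to $\beta'$, and so has a sign at $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Introduce an unknown $x_\beta$ of weight $|\beta|-2$ for each block $\beta$. Write $w(I)$ for the weight of a set $I$ of blocks and $W$ for the total weight. Then
\[|P|+\frac W2\;\leq\;\frac{|\Lambda|+1}2+\sum_\beta\Big(1+\frac{|\beta|-2}2\Big)\;=\;\frac{n+1}2.\]
By~\eqref{eq:slack}, the number $K=k-|P|$ satisfies the hypothesis of Lemma~\ref{lem:parity}.

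For $w(I)\leq K$, let $H_I\subseteq\FF_2^I$ be the set of sign vectors of the extensions with domain $P\cup\bigcup_{\beta\in I}S_\beta$. This domain has at most $k$ elements. Hence $H_I$ is non-empty, and if $I\subseteq J$ with $w(J)\leq K$, then the projection of $H_J$ to $I$ is exactly $H_I$.

If $w(I)\leq r$, then $H_I$ is an affine subspace. To see this, take extensions $q_1,q_2,q_3$ realizing three of its vectors, and extend each to $P\cup\bigcup_{\beta\in I}\beta$. This set has at most $2r$ elements outside $P$. The three maps now have the same domain and the same range. So $q_1q_2^{-1}q_3$ is an extension, and its sign vector is the sum of the three vectors.

Let $\mathcal H$ be the set of all equations $\sum_{\beta\in I}x_\beta=c$ such that $w(I)\leq K$ and every vector of $H_I$ satisfies the equation. By the projection property, for any $J\supseteq I$ with $w(J)\leq K$, the equation belongs to $\mathcal H$ exactly when every vector of $H_J$ satisfies it. Hence $\mathcal H$ is $K$-closed. It does not contain $0=1$, as $H_\emptyset$ is non-empty. Lemma~\ref{lem:parity} now gives a vector $x$ that satisfies all equations of weight at most $r$ in $\mathcal H$. An affine subspace is the solution set of the equations that hold on it, so the restriction of $x$ to $I$ lies in $H_I$ whenever $w(I)\leq r$.

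Let $f$ be a bijection from $\sA$ to $\sB$ that equals $\rho$ on $\Lambda$ and maps each $\beta$ onto $\beta'$ with sign $x_\beta$. Let $U$ be a set of at most $r$ elements of $\sA$, and let $I$ be the set of blocks that it covers. Then $w(I)\leq r$, so there is an extension $q$ with domain $P\cup\widehat U$ that has sign $x_\beta$ at each $\beta\in I$. On $f(\widehat U)$, the map $qf^{-1}$ fixes the loose elements and is an even permutation of $\beta'$ for each $\beta\in I$. For any other block $\beta$, it injects $f(U\cap\beta)$ into $\beta'$, and this injection extends to an even permutation of $\beta'$. Hence $q$ agrees on $U$ with $\alpha\circ f$ for some $\alpha\in\Alt(\sB)$. The restriction of $f$ to $U$ is therefore a partial isomorphism. As $U$ was arbitrary, $f$ is an isomorphism.
\end{proof}

\section{Conclusion}

The linear lower bound on counting width that underlies the dichotomy of Dawar and Wang can be raised to $(1/2-\varepsilon)n$ for suitable constraint languages, and cannot be raised above $n/2+O(1)$ for any. In the worst case over languages, separating satisfiable instances from instances of value at most $\varepsilon$ takes asymptotically as many variables as deciding isomorphism. Counting width bounds the Lasserre level only from below. Our upper bound is thus a limit on the logical method, and says nothing about how many levels suffice.

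Some questions remain. For a fixed domain of size $d$, the optimal constant lies between $\gamma_d$ and $1/2$, and we have not determined it. In particular, we do not know whether it is $1/3$ for Boolean problems. The corresponding constant for each fixed arity is also not determined by our results. Finally, the logarithm in Theorem~\ref{thm:upper} comes only from Lemma~\ref{lem:parity}. A width bound of $W/2+O(r)$ for parity equations would give the optimal additive term $\Theta(r)$.

\end{document}
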